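\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{A Central Limit Theorem for Probabilistic Reachability\\ of Lipschitz Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the limiting distributions of discrete-time stochastic systems whose transition maps are Lipschitz in the Euclidean norm and whose random inputs are independent over time. The dynamics may be nonsmooth, and the noise may be discrete and state dependent. When the fourth-moment Lyapunov ratio is small, every 1-Lipschitz output of fixed dimension is close in law to a nonexpansive function of the state of a linear Gaussian system with the same Lipschitz constants and covariance bounds. The approximation is uniform in the dynamics, the horizon and the state dimension, and the resulting class of limits is exact. It holds even though replacing the noise by Gaussian noise can change the limit. We also prove the Gaussian isoperimetric inequality for trajectories, with an error polynomial in the Lyapunov ratio. For nonexpansive systems in $\R^n$ whose noise has covariance at most the identity and norm at most $\sqrt n$, the central limit theorem holds uniformly if and only if the horizon grows faster than $n^2$. As an application, for small Lyapunov ratio, a reachable set of probability $1/2$ can be enlarged to one of probability $1-\delta$ by an asymptotically optimal radius, given by the one-dimensional Gaussian quantile.
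\end{abstract}

\section{Introduction}
A probabilistic reachable set (PRS) contains the state of a stochastic system with a prescribed probability. For linear Gaussian systems such sets are read off from the distribution of the state. For linear systems with other noise, the central limit theorem justifies the same calculation once many disturbances contribute. For general nonlinear systems one must either solve a dynamic program \cite{abate} or rely on inequalities.

Liu, Jafarpour and Chen \cite{LJC} proved such an inequality for Lipschitz dynamics with additive sub-Gaussian noise. Using the averaged moment generating function of \cite{AT}, they bounded the distance between the noisy and noise-free states by a multiple of $\sqrt{\Psi_t(n+\log(1/\delta))}$, with probability $1-\delta$. Here $\Psi_t$ is the variance accumulated by a scalar linear system with the same gains. Related work treats continuous time \cite{JLC}, sharper constants \cite{LPC}, time-varying contraction \cite{LMYC} and multiplicative noise \cite{AXC}. These results compare nonlinear and linear systems through one statistic, the distance to the nominal trajectory. They leave open whether the comparison holds for the distribution itself, and hence for constraints of any shape.

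Two lines of work come close to this question. Transport inequalities propagate along contracting Markov chains \cite{marton,DGW,pedrotti}, provided each step satisfies such an inequality. Similarly, the dimension-free bounds of \cite{MG} need a strengthened concentration assumption on the noise. A covariance bound does not supply these hypotheses. Limit theorems, on the other hand, cover time averages of iterated random maps \cite{HH}, weak noise in smooth maps \cite{DL}, smooth functions of independent variables \cite{chatterjee}, and polynomials with small influences \cite{MOO}. They give either a Gaussian limit or a limit unchanged by Gaussian replacement of the noise. Both conclusions are false for the state of a Lipschitz system.

In this paper we prove the limit theorem that does hold (Theorem~\ref{thm:clt}). Assume that the transition maps are Euclidean Lipschitz, the random inputs are independent, and the fourth-moment Lyapunov ratio is small. Then each 1-Lipschitz output of fixed dimension has approximately the law of a \emph{linear Gaussian system followed by a static nonexpansive map}. Every law of this form occurs. To our knowledge this description is new even for additive bounded noise. For isoperimetry we obtain a polynomial error (Theorem~\ref{thm:iso}). We also show that the horizon required by the Lyapunov condition has the optimal dependence on the dimension (Theorem~\ref{thm:tight}).

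In this regime, sharp Gaussian geometry becomes available for reachability without any sub-Gaussian assumption. A PRS of probability $1/2$ becomes one of probability $1-\delta$ after enlargement by about $\sqrt{\Psi_t}\,\Phi^{-1}(1-\delta)$, where $\Phi$ is the normal distribution function. A $p$-dimensional output has a confidence ball governed by the chi distribution with $p$ degrees of freedom. Unlike the bound of \cite{LJC}, these statements need a long memory, and they do not replace it for short horizons.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:limit} shows why Gaussian replacement fails. Section~\ref{sec:clt} proves the limit theorems and their tightness. Section~\ref{sec:prs} applies them to reachability, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|V\|_j=(\E\|V\|^j)^{1/j}$. The centered closed ball of radius $r$ is $\mathcal B(r)$, and $\oplus$ is the Minkowski sum. Nonexpansive means 1-Lipschitz. A standard Gaussian vector in $\R^m$ is denoted by $G_m$ or $G$. The Prokhorov distance $\pi(V,V')$ is the infimum of all $\eps$ for which some coupling has $\Pb(\|V-V'\|>\eps)\le\eps$. It metrizes weak convergence. Constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

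\section{Problem Statement and Preliminaries}\label{sec:problem}
Consider the system in $\R^n$
\begin{equation}\label{eq:sys}
X_{k+1}=f(X_k,u_k,k)+w_k(X_k,\zeta_k),\qquad 0\le k<t.
\end{equation}
The initial state $x_0$ and the inputs $u_k$ are deterministic; a feedback law can be included in $f$. The $\zeta_k$ are independent, with laws $P_k$ on standard Borel spaces. All maps are measurable.

\begin{assumption}\label{as:lip}
For each $k$ there is $L_k>0$ such that $x\mapsto f(x,u,k)+w_k(x,z)$ is $L_k$-Lipschitz for all $u$ and $z$.
\end{assumption}
\begin{assumption}\label{as:noise}
For every $x$, the vector $w_k(x,\zeta_k)$ has mean zero, covariance at most $\sigma_k^2I$, and $\E\|w_k(x,\zeta_k)\|^4\le\mu_k^4<\infty$.
\end{assumption}
These assumptions include the independent additive sub-Gaussian noise of \cite{LJC}. Put
\begin{equation}\label{eq:param}
\gamma_k=\prod_{j=k+1}^{t-1}L_j,\qquad
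\Psi_t=\sum_{k<t}\gamma_k^2\sigma_k^2,\qquad
\kappa_t=\frac1{\Psi_t}\Big(\sum_{k<t}\gamma_k^4\mu_k^4\Big)^{1/2},
\end{equation}
and assume $\Psi_t>0$. The scale $\Psi_t$ is that of \cite{LJC}, with variances in place of variance proxies. We call $\kappa_t$ the \emph{Lyapunov ratio}. For scalar independent sums, $\kappa_t\to0$ is Lyapunov's classical condition.

Suppose that $L_k\equiv L$, $\sigma_k\equiv\sigma$ and $\mu_k^4=Mn^2\sigma^4$. Then $\kappa_t^2=Mn^2/t$ if $L=1$, and in general $\kappa_t^2\to Mn^2|1-L^2|/(1+L^2)$ as $t\to\infty$. Thus the ratio is small for long horizons and gains near one.

\subsection{Probabilistic Reachable Set and Outputs}
\begin{definition}[$\delta$-PRS \cite{LJC}]
Given an initial set $\mathcal X_0$ and an input set $\mathcal U$, a set $\mathcal R$ is a $\delta$-PRS at time $t$ if $\Pb(X_t\in\mathcal R)\ge1-\delta$ for all $x_0\in\mathcal X_0$ and all inputs with values in $\mathcal U$.
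\end{definition}
Constraints often involve a few functions of the state, possibly at several times. Write $X=(X_1,\dots,X_t)$, and give trajectories the norm
\[
\|x\|_*=\max_{k<t}\gamma_k\|x_{k+1}\|,
\]
with associated distance $\dist_*$.
\begin{definition}[Output]
A $p$-dimensional output is a vector $Y=h(X)$, where $h:(\R^n)^t\to\R^p$ satisfies $\|h(x)-h(y)\|\le\|x-y\|_*$.
\end{definition}
Since $\gamma_{t-1}=1$, every nonexpansive function of $X_t$ is an output. If $L_k\equiv1$, so is the largest violation $\max_kh_k(X_k)$ of a sequence of 1-Lipschitz constraints.
\begin{problem}\label{prob}
Determine all possible limit laws of $Y/\sqrt{\Psi_t}$ as $\kappa_t\to0$, when the system, its dimension and the output map are allowed to vary.
\end{problem}

\subsection{Known Results}
We use the following published facts.
\begin{itemize}
\item[(K1)] A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant \cite{kirszbraun}.
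\item[(K2)] For closed $A\subseteq\R^m$ and $r\ge0$, $\Pb(G\in A\oplus\mathcal B(r))\ge\Phi(\Phi^{-1}(\Pb(G\in A))+r)$ \cite{borell}.
\item[(K3)] A polynomial $U$ of degree at most $d$ satisfies $\|U(G)\|_4\le3^{d/2}\|U(G)\|_2$ \cite[Chapters 9 and 11]{odonnell}. By Minkowski's inequality this extends to vector-valued $U$.
\item[(K4)] On a product of finite probability spaces, let $V^{=i}$ be the sum of the terms in the orthogonal (Hoeffding) decomposition of a real function $V$ that involve exactly $i$ variables. Then $\|V^{=i}\|_4\le C_i\|V\|_4$, with $C_i$ depending only on $i$. See \cite{bourgain} and \cite[Section 10.4]{odonnell}.
\item[(K5)] If $m\ge p$ and $F:\R^m\to\R^p$ is continuous, some $y$ satisfies $\Pb(G_m\in F^{-1}(y)\oplus\mathcal B(r))\ge\Pb(\|G_p\|\le r)$ for all $r>0$ \cite{gromov,klartag}.
\end{itemize}

\section{Gaussian Replacement and Limitations}\label{sec:limit}
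The limits in Problem~\ref{prob} need not be Gaussian, as the absolute value of a random walk shows. A natural first attempt is to keep the dynamics and replace the noise by Gaussian noise of the same covariance. This fails in the plane.

\begin{proposition}\label{prop:replace}
Let $X_0=0$ and $X_{k+1}=f(X_k)+(0,\zeta_k)$, where the $\zeta_k$ are independent copies of a centered variable $\zeta$ of variance one, and
\[
f(x,y)=\big(\sqrt{1-1/t}\;x+|y|/\sqrt t,\ 0\big).
\]
Then $f$ is nonexpansive, and $X_t/\sqrt t\to\big(2(1-e^{-1/2})\E|\zeta|,\,0\big)$ in probability.
\end{proposition}
\begin{proof}
The first claim is the Cauchy--Schwarz inequality. The first coordinate of $X_t$ equals $t^{-1/2}\sum_{j=0}^{t-2}(1-1/t)^{j/2}|\zeta_{t-2-j}|$. Its variance is at most one, and summing the geometric series gives its mean. The second coordinate is $\zeta_{t-1}$.
\end{proof}
Random signs have $\E|\zeta|=1$, whereas Gaussian noise has $\E|\zeta|=\sqrt{2/\pi}$. So the limit retains information about the noise beyond its covariance.

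A second attempt is to use only the sensitivity of the output to each disturbance. This loses the dimension. For $L_k\equiv\sigma_k\equiv1$, the function $\sum_k\|w_k\|$ is 1-Lipschitz in each $w_k$, just as an output is. Its variance is $nt/4$ when $w_k$ is either zero or a random sign vector, with equal probability. A limit theorem at scale $\sqrt t$ must therefore use how Euclidean dynamics combine the disturbances.

\section{Central Limit Theorem for Lipschitz Systems}\label{sec:clt}
\subsection{Normalization}
We rescale as in \cite{LJC}, replacing $X_{k+1}$ by $\gamma_kX_{k+1}/\sqrt{\Psi_t}$ and $Y$ by $Y/\sqrt{\Psi_t}$. The result is a \emph{normalized system}: its transition maps $g_k(\cdot,z)$ are nonexpansive, $\|\cdot\|_*$ is the maximum norm over time, and
\[
\operatorname{Cov}w_k(x,\zeta_k)\preceq a_kI,\quad \E\|w_k(x,\zeta_k)\|^4\le b_k^2,\quad
\sum_ka_k\le1,\quad\sum_kb_k^2\le\kappa^2,
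\]
with $\kappa=\kappa_t$. We may assume $0<\kappa\le1$. If we \emph{freeze} the variables $\zeta_k$ with $k\notin J$, we obtain another normalized system, with $a_k=b_k=0$ for $k\notin J$.

Let $E_k$ denote integration over $\zeta_k$, and put $E_J=\prod_{k\in J}E_k$ and $\Delta_k=\mathrm{Id}-E_k$. With the other variables fixed, an output is a nonexpansive function of $w_k(X_k,\zeta_k)$. Hence, pointwise,
\begin{equation}\label{eq:four}
E_k\|\Delta_kY\|^4\le16b_k^2.
\end{equation}

\subsection{Response to a Change of Noise Law}
Changing the law of one disturbance moves its mean and alters its shape. The next lemma separates these effects. Its proof combines Marton's sequential coupling \cite{marton} with the energy function $(\|v\|-s)_+^2$, where $s$ is the accumulated movement of the means. All lemmas are proved in the Appendix.

\begin{lemma}[Comparison]\label{lem:compare}
In a normalized system, let $X'$ be driven by variables $\zeta_k'$ that have conditional densities $q_k$ with respect to $P_k$, given $\zeta'_0,\dots,\zeta'_{k-1}$. Suppose $\chi_k=\|q_k-1\|_{L^2(P_k)}$ is bounded, and put $B=\sum_kb_k\E\chi_k$. Then $X$ and $X'$ can be coupled so that
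\[
\|X-X'\|_*\le\sum_k\sqrt{a_k}\,\chi_k+W,\qquad
\Pb(W\ge y)\le\frac{12B}{y^2}\ \ (y>0),\qquad \E W\le7\sqrt B .
\]
\end{lemma}
If $\sum\chi_k^2\le r^2$, the first term is at most $r$, while $B\le\kappa r$. Thus only the movement of the means survives as $\kappa\to0$.

We will use the following densities. For centered $\theta\in L^4(P_k)$ and $v=\|\theta\|_2^2$,
\begin{equation}\label{eq:tilt}
q[\theta]=\frac{(1+\theta/2)^2}{1+v/4}\qquad\text{satisfies}\qquad
\|q[\theta]-1-\theta\|_2\le\|\theta\|_4^2 .
\end{equation}
Indeed, the difference equals $(\theta^2-v-v\theta)/(4+v)$, and $4+v\ge4\sqrt v$.

\begin{lemma}[Spread and first-order response]\label{lem:first}
Let $Y$ be a scalar output of a normalized system.
\begin{enumerate}
\item $\E|Y-\E Y|\le4(\sum_ka_k)^{1/2}+28\sqrt\kappa$.
\item If $|Y|\le R$ and $\phi_k=\E[Y\mid\zeta_k]-\E Y$, then
$\sum_k(\|\phi_k\|_2-\sqrt{a_k})_+^2\le C_R\,\kappa^{1/3}$, where $C_R$ depends only on $R$.
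\end{enumerate}
\end{lemma}

The last tool turns a gradient bound in probability into a global Lipschitz bound. It uses semigroup smoothing in the spirit of \cite{ABT}, together with the Gaussian case of Wang's Harnack inequality \cite{wang}.

\begin{lemma}[Lipschitz approximation]\label{lem:lusin}
Let $Q_i:\R^{m_i}\to\R^p$ be polynomials such that $\E\|Q_i(G)\|^2+\E\|DQ_i(G)\|_{\rm F}^2$ is bounded and $(\|DQ_i(G)\|-1)_+\to0$ in probability. Then there are nonexpansive maps $F_i$ with $Q_i(G)-F_i(G)\to0$ in probability.
\end{lemma}

\subsection{Theoretical Analysis}
\begin{theorem}\label{thm:clt}
For every $p\ge1$ and $\eps>0$ there are $\kappa_0(p,\eps)>0$ and an integer $m=m(p,\eps)\ge p$ with the following property. Let \eqref{eq:sys} satisfy Assumptions~\ref{as:lip} and~\ref{as:noise}, with any $n$ and $t$, and suppose $\kappa_t\le\kappa_0(p,\eps)$. Then for every $p$-dimensional output $Y$ there is a nonexpansive $F:\R^m\to\R^p$ such that
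\begin{equation}\label{eq:clt}
\pi\big(Y/\sqrt{\Psi_t},\,F(G_m)\big)<\eps .
\end{equation}
The limit laws in Problem~\ref{prob} are exactly the weak closure of the laws $F(G_m)$, with $m$ arbitrary and $F$ nonexpansive.
\end{theorem}
The linear system in $\R^m$ with gains $L_kI$, noise $N(0,\sigma_k^2I)$ and zero initial state has terminal state $\sqrt{\Psi_t}\,G_m$. So \eqref{eq:clt} represents $Y$, approximately in law, as a static nonexpansive function of that state. The map $F$ may depend on the noise law, as Proposition~\ref{prop:replace} requires.

\begin{proof}
We first allow $m$ to depend on the system. It suffices to take a sequence of normalized systems with $\kappa\to0$, and to show that the distance from $Y$ to the class of laws $F(G)$ tends to zero. We suppress the sequence index.

After centering, Lemma~\ref{lem:first}(1) gives $\E\|Y\|\le32p$. The projection of $Y$ onto $\mathcal B(R)$ is again an output, and it differs from $Y$ with probability at most $32p/R$. We may therefore assume $\|Y\|\le R$ for a fixed $R$. In this proof constants may depend on $p$ and $R$. For a unit vector $\ell$ we write $Y_\ell=\langle\ell,Y\rangle$, and similarly for other maps.

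\medskip\noindent\emph{Step 1: smoothing gives a discrete gradient bound.}
For a real function $V$ of the $\zeta_k$, put
\[
|V|_k=\big(E_k(\Delta_kV)^2\big)^{1/2},\qquad S(V)=\Big(\sum_k|V|_k^2\Big)^{1/2}.
\]
Let the random set $J$ contain each index independently with probability $1-\rho$, and let $T_\rho=\E_JE_J$ be the usual noise operator. Here $\E_J$ averages over $J$ only. We have $\Delta_kT_\rho V=\rho\,\E_J\Delta_kE_{J\setminus k}V$, and $J\setminus k$ is independent of the event $k\in J$. Jensen's inequality therefore gives, for convex nondecreasing functions $\psi_k\ge0$,
\begin{equation}\label{eq:restrict}
(1-\rho)\sum_k\psi_k(|T_\rho V|_k)\le\E_J\sum_{k\in J}\psi_k(|E_{J\setminus k}V|_k).
\end{equation}
When the variables outside $J$ are frozen, the functions $\Delta_kE_{J\setminus k}V$ with $k\in J$ are the first-order components $\phi_k$ of $V$.

Set $\eta=\kappa^{1/6}$ and $Z=T_{1-\eta}Y$. Lemma~\ref{lem:first}(1), applied to each frozen system, gives
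\[
\E\|Y-Z\|\le\E_J\E\|Y-E_JY\|\le C(\sqrt\eta+\sqrt\kappa).
\]
Next use \eqref{eq:restrict} with $\psi_k(x)=(x-\sqrt{a_k})_+^2$, and apply Lemma~\ref{lem:first}(2) to each frozen system. This gives
\[
\E\sum_k(|Z_\ell|_k-\sqrt{a_k})_+^2\le C\kappa^{1/3}/\eta=C\kappa^{1/6}.
\]
Using $\sum a_k\le1$, the triangle inequality and \eqref{eq:four}, we conclude that
\begin{equation}\label{eq:Z}
\E\|Y-Z\|\to0,\qquad \E(S(Z_\ell)-1)_+^2\le C\kappa^{1/6},\qquad \E\|\Delta_kZ\|^4\le16b_k^2 .
\end{equation}

\noindent\emph{Step 2: reduction to a polynomial.}
Choose a finite partition of the range of each $\zeta_k$, and let $\mathcal P$ be the product $\sigma$-field. Choose the partitions so fine that $\E[Z\mid\mathcal P]$ is within $\kappa$ of $Z$ in $L^1$. Conditioning on $\mathcal P$ commutes with $\Delta_k$, and $S(\E[Z_\ell\mid\mathcal P])\le\E[S(Z_\ell)\mid\mathcal P]$. So we may replace $Z$ by $\E[Z\mid\mathcal P]$ and retain \eqref{eq:Z}.

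Let the vector $\xi_k$ list an orthonormal basis of the centered functions on the $k$th partition. The blocks $\xi_k$ are independent and centered, with identity covariance. Now $Z$ is a polynomial in $\xi=(\xi_k)$ that is affine in each block. Its homogeneous part of degree $i$ is $Z^{=i}$, and
\[
S(Z_\ell)=\|\nabla Z_\ell(\xi)\|,\qquad \sum_ii\|Z^{=i}\|_2^2=\E\|DZ(\xi)\|_{\rm F}^2\le C .
\]
For an integer $d\ge2$, put $\rho=1-d^{-1/2}$ and $Q=\sum_{i\le d}\rho^iZ^{=i}$. Since $(1-\rho^i\mathbf 1_{i\le d})^2\le i/\sqrt d$, orthogonality gives
\begin{equation}\label{eq:Q}
\|Z-Q\|_2^2\le C/\sqrt d,\qquad \|\nabla Q_\ell-\nabla T_\rho Z_\ell\|_2^2\le C\rho^{2d}\le Ce^{-2\sqrt d}.
\end{equation}
Moreover $\nabla T_\rho Z_\ell=\rho T_\rho\nabla Z_\ell$. Jensen's inequality and \eqref{eq:Z} then give
\begin{equation}\label{eq:gradQ}
\E(\|\nabla Q_\ell(\xi)\|-1)_+^2\le C\kappa^{1/6}+Ce^{-2\sqrt d}.
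\end{equation}

\noindent\emph{Step 3: Gaussian replacement in the polynomial and its gradient.}
We claim that both $U=Q$ and $U=\nabla Q_\ell$ satisfy
\begin{equation}\label{eq:infl}
\sum_k\|\Delta_kU(\xi)\|_2^2\le C_d,\qquad \sum_k\|\Delta_kU(\xi)\|_4^4\le C_d\kappa^2 .
\end{equation}
The first sum is at most $d\|U(\xi)\|_2^2\le Cd$. For $U=Q$, the second bound follows from (K4) and \eqref{eq:Z}.

For the gradient, use \eqref{eq:restrict} with $\psi_k(x)=x^2$. Bessel's inequality bounds its right-hand side by $\E_JE_J(V^2)$, so $S(T_{1/2}V)^2\le2T_{1/2}(V^2)$. Take $V=\sum_{i\le d}(2\rho)^i(\Delta_kZ_\ell)^{=i}$, for which $T_{1/2}V=\Delta_kQ_\ell$. Then
\[
\|\Delta_k\nabla Q_\ell\|_4^4\le\|S(\Delta_kQ_\ell)\|_4^4\le4\|V\|_4^4\le C_db_k^2
\]
by (K4). This proves \eqref{eq:infl}.

We now replace the blocks $\xi_k$ one at a time by standard Gaussian blocks, following the Lindeberg argument of \cite{MOO}. On any mixture of original and Gaussian blocks, the second moment of the polynomial $\Delta_kU$ is unchanged. Its fourth moment is at most $9^d\|\Delta_kU(\xi)\|_4^4$. To see this, condition on the original blocks and apply (K3). The conditional second moment is the same as when all blocks are original, so Jensen's inequality finishes the estimate.

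Let $\psi$ be a smooth bounded function whose derivatives up to order three are bounded in operator norm. In each replacement, expand $\psi$ around $E_kU$. The terms through second order have equal expectations. The remainders involve third moments of $\Delta_kU$, which we bound by Cauchy--Schwarz and \eqref{eq:infl}. The result is
\begin{equation}\label{eq:lind}
|\E\psi(U(\xi))-\E\psi(U(G))|\le C_d\,\kappa\sup\|D^3\psi\| .
\end{equation}
Let $d\to\infty$ along the sequence, so slowly that $C_d\kappa\to0$. The second moments of $Q$ are bounded, so \eqref{eq:lind} gives $\pi(Q(\xi),Q(G))\to0$. By \eqref{eq:Z} and \eqref{eq:Q}, $\pi(Y,Q(G))\to0$.

For $y>0$, take $\psi(v)=\psi_0(\|v\|^2)$, where $\psi_0$ increases smoothly from $0$ to $1$ between $(1+y)^2$ and $(1+2y)^2$. The derivative bounds of $\psi$ do not depend on the dimension of $v$. By \eqref{eq:gradQ} and \eqref{eq:lind}, $\Pb(\|\nabla Q_\ell(G)\|\ge1+2y)\to0$. Applying this to a finite net of directions in $\R^p$ shows that $(\|DQ(G)\|-1)_+\to0$ in probability.

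\medskip\noindent\emph{Step 4: conclusion.}
The second moments of $Q$ and $DQ$ are the same under $G$ as under $\xi$. Lemma~\ref{lem:lusin} therefore provides nonexpansive maps $F$ with $\pi(Y,F(G))\to0$.

By the Gaussian Poincar\'e inequality, all laws $F(G)-\E F(G)$ have second moment at most $p$. This family is tight, so it contains a finite $\eps/2$-net for $\pi$. Using the result for $\eps/2$ and translating a member of the net makes $m$ depend only on $p$ and $\eps$.

Conversely, given a nonexpansive $F$ on $\R^m$, take the standard Gaussian random walk from zero and $Y=\sqrt t\,F(X_t/\sqrt t)$. Then $Y/\sqrt{\Psi_t}$ has the law of $F(G_m)$, and $\kappa_t^2=m(m+2)/t\to0$. A diagonal sequence gives every law in the weak closure.
\end{proof}

For a fixed additive noise law, two moments suffice.
\begin{corollary}
Let Assumption~\ref{as:lip} hold with $w_k=\sigma_k\zeta_k$, where the $\zeta_k$ are independent copies of a centered $\zeta\in\R^n$ with covariance at most $I$. If $\max_k\gamma_k^2\sigma_k^2/\Psi_t$ is small enough in terms of $p$, $\eps$ and the law of $\zeta$, then every $p$-dimensional output satisfies \eqref{eq:clt} for some $m$ and some nonexpansive $F$.
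\end{corollary}
\begin{proof}
Let $\hat\zeta$ be the conditional expectation of $\zeta$ on a finite partition, chosen so that $\E\|\zeta-\hat\zeta\|^2\le(\eps/2)^3$. It is bounded and centered, with covariance at most $I$. Hence Theorem~\ref{thm:clt} applies, with error $\eps/2$, to the system driven by the $\hat\zeta_k$. The difference $v_k$ of the two normalized trajectories satisfies $E_k\|v_{k+1}\|^2\le\|v_k\|^2+a_k(\eps/2)^3$. Optional stopping gives $\Pb(\max_k\|v_k\|\ge\eps/2)\le\eps/2$.
\end{proof}

\subsection{Isoperimetry with a Polynomial Error}
Theorem~\ref{thm:clt} transfers (K2) to trajectories, but without a rate. A direct argument gives one. It is a discrete change-of-measure counterpart of the martingale proof of Gaussian isoperimetry \cite{BM}.

\begin{theorem}\label{thm:iso}
There are absolute constants $c,C>0$ such that the following holds under Assumptions~\ref{as:lip} and~\ref{as:noise}. Let $\eps\in(0,1/2)$ and $\kappa_t\le c\eps^C$. For every closed set $A$ of trajectories with $\Pb(X\in A)\ge\eps$, and every $r\ge0$,
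\begin{equation}\label{eq:iso}
\Pb\big(\dist_*(X,A)\le(r+\eps)\sqrt{\Psi_t}\big)\ge\Phi\big(\Phi^{-1}(\Pb(X\in A))+r\big)-\eps .
\end{equation}
\end{theorem}
\begin{proof}
We normalize, assume $\eps<1/10$, and prove \eqref{eq:iso} with both errors equal to $5\eps$. Replacing $\eps$ by $\eps/5$ then gives the theorem. Write $\alpha=\Pb(X\in A)$, $U(x,r)=\Phi(\Phi^{-1}(x)+r)$ and $\mathcal I(x)=\Phi'(\Phi^{-1}(x))$. Differentiation gives
\begin{equation}\label{eq:U}
U_r=\mathcal IU_x,\qquad U_{xx}=-rU_x/\mathcal I .
\end{equation}
Put $z=\Phi^{-1}(1-\eps)$ and $\eta=\Phi(-3z)$, so that $c\eps^{10}\le\eta\le\eps$. The case $r\le\eps$ is immediate from $U_r\le1$. Since $U(\alpha,2z)\ge1-\eps$, it suffices to treat $\eps<r\le2z$ with errors $4\eps$.

Let $\Lambda$ denote any positive quantity bounded by $C\eps^{-C}$. On $[\eta,1-\eta]\times[0,2z]$, both $1/\mathcal I$ and the derivatives of $U$ through order three are bounded by $\Lambda$.

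Define $\varphi(X)=\max\{\eta,\,1-\eta-\dist_*(X,A)/\eps\}$, the martingale $M_k=E_{\{k,\dots,t-1\}}\varphi$, and its increments $N_k=M_{k+1}-M_k$. By \eqref{eq:four}, $E_kN_k^4\le\Lambda b_k^2$. Thus, for $\kappa$ as in the statement,
\[
v_k:=E_kN_k^2/\mathcal I(M_k)^2\le\Lambda b_k\le1,\qquad E_k|N_k|^3\le\Lambda b_k\sqrt{v_k}.
\]
Start from $r_0=r$. Let $r_{k+1}=r_k(1-v_k/2)$ if this exceeds $\eps$, and $r_{k+1}=0$ otherwise. Define a new noise law by the conditional densities
\[
q_k=q[\theta_k],\qquad\theta_k=r_kN_k/\mathcal I(M_k).
\]
We have $r_k^2-r_{k+1}^2\ge r_k^2v_k(1-v_k/4)$, and \eqref{eq:tilt} gives $\chi_k\le r_k\sqrt{v_k}+\Lambda b_k$. Summing, we obtain on every path
\begin{equation}\label{eq:budget}
\Big(\sum_k\chi_k^2\Big)^{1/2}\le r+\Lambda\kappa,\qquad\sum_{k:\,r_k>0}v_k\le\Lambda .
\end{equation}

Fix a past with $r_k>0$, and put $H=U(M_{k+1},r_k(1-v_k/2))-U(M_k,r_k)$. Evaluate derivatives at $(M_k,r_k)$, and take norms under $P_k$. Taylor's formula gives $\|H\|_2\le\Lambda\sqrt{v_k}$, $\|H-U_xN_k\|_2\le\Lambda b_k$, and
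\[
E_kH=\tfrac12U_{xx}\mathcal I^2v_k-\tfrac12U_rr_kv_k+O(\Lambda b_k\sqrt{v_k}).
\]
By \eqref{eq:U}, the two leading terms sum to $-r_k\mathcal IU_xv_k$. This cancels $E_k[\theta_kU_xN_k]=r_k\mathcal IU_xv_k$. Using \eqref{eq:tilt} once more, we get
\[
|E_k[q_kH]|\le\Lambda b_k\sqrt{v_k}.
\]
Rounding $r_{k+1}$ to zero happens at most once and changes $U$ by at most $\eps$. After that, $q_k=1$ and $U(M_k,0)=M_k$ is a martingale. Therefore \eqref{eq:budget} gives, for the expectation $\E'$ under the new law,
\[
\E'U(M_t,r_t)\ge U(M_0,r)-\eps-\Lambda\kappa .
\]
Since $M_0\ge(1-\eta)\alpha$ and $U$ is concave in $x$, we have $U(M_0,r)\ge U(\alpha,r)-\eps$. If $\dist_*(X',A)\ge\eps$, then $U(M_t,r_t)\le U(\eta,2z)=\eps$. Hence
\[
\Pb(\dist_*(X',A)<\eps)\ge U(\alpha,r)-3\eps-\Lambda\kappa .
\]
Finally, Lemma~\ref{lem:compare} and \eqref{eq:budget} give $\|X-X'\|_*\le r+\Lambda\kappa+\eps$ outside an event of probability $\Lambda\kappa$. Choose $c$ and $C$ so that the terms $\Lambda\kappa$ total at most $\eps$.
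\end{proof}

\subsection{Tightness of the Horizon}
Consider the class of systems with $L_k\equiv\sigma_k\equiv1$ and $\|w_k\|\le\sqrt n$. Here $\Psi_t=t$ and $\kappa_t\le n/\sqrt t$, so Theorem~\ref{thm:clt} applies when $t/n^2\to\infty$. This condition is also necessary. The construction turns the classical example of a poorly concentrated Lipschitz function on the discrete cube \cite[Section 1.3]{LT} into a dynamical counter.

\begin{theorem}\label{thm:tight}
There are absolute constants $c,C>0$ such that the following holds whenever $M\ge1$ and $CM^3\le t\le Mn^2$. There is a time-invariant nonexpansive system in $\R^n$, with i.i.d.\ additive noise of sub-Gaussian variance proxy one and norm at most $\sqrt n$, and a scalar output $Y=h(X_t)$, such that
\[
\pi\big(Y/\sqrt t,\,F(G_m)\big)\ge c/M
\]
for every $m$ and every nonexpansive $F:\R^m\to\R$.
\end{theorem}
\begin{proof}
Let $K=\lfloor n/4\rfloor$ and $D=n-2K\ge n/2$, and split the state space as $\R^{2K}\times\R^D$. The noise acts on the second factor. It is zero with probability $1/2$ and otherwise uniform on $\{-1,1\}^D$, so it has the stated properties.

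For integers $|j|\le K$, let $s(j)\in\R^{2K}$ have its first $K+j$ entries equal to $\sqrt{D/2}$ and the rest zero. Then $\|s(j)-s(j')\|^2=D|j-j'|/2$. Define
\[
f(s(j),y)=\begin{cases}(s(\min\{j+1,K\}),0),&y\in\{-1,1\}^D,\\ (s(\max\{j-1,-K\}),0),&y=0.\end{cases}
\]
If two arguments are in the same case, $|j-j'|$ does not increase. Otherwise it increases by at most two, which adds at most $D=\|y-y'\|^2$ to the squared distance. Thus $f$ is nonexpansive on this finite set. So is $h(s(j),y)=\frac12\operatorname{sign}(j)\sqrt{D|j|}$. Extend both by (K1).

Start at $(s(1),0)$. The first factor of $X_t$ is then $s(j)$, where $j$ has the law of a simple random walk after $t-1$ steps, folded at $\pm(K+\frac12)$. Within the parity class of the walk, the preimage of a value under folding consists of every $(2K+1)$st point. By unimodality of the binomial law, each value of $j$ has probability at most $(t-1)^{-1/2}+(2K+1)^{-1}\le C\sqrt{M/t}$.

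The output $Y$ is symmetric, and $|Y|\le y\sqrt t$ forces $|j|\le8ty^2/n$. Consequently
\[
\Pb(Y\le y\sqrt t)\le\tfrac12+CMy^2+C\sqrt{M/t}\qquad(y>0).
\]
Suppose the Prokhorov distance is less than $\eps$, where $2\eps\le y\le1/2$. Then $\Pb(F(G)\le\eps)\ge\frac12-\eps$, and (K2) gives
\[
\Pb(Y\le y\sqrt t)\ge\Phi\big(\Phi^{-1}(\tfrac12-\eps)+y-2\eps\big)-\eps\ge\tfrac12+y/3-C\eps .
\]
Take $y$ to be a small multiple of $1/M$, and $\eps$ a small multiple of $y$. The last two displays contradict each other once $t/M^3$ exceeds an absolute constant.
\end{proof}

Hence, as $t\to\infty$, the approximation \eqref{eq:clt} holds uniformly over this class, with vanishing error, if and only if $t/n^2\to\infty$. One further nonexpansive step can copy $Y$ into the first coordinate of the state. In contrast, for a linear system with the same noise, Lindeberg's theorem applies to each coordinate as soon as $t\to\infty$, whatever $n$ is.

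\section{Probabilistic Reachable Set}\label{sec:prs}
The separation strategy of \cite{LJC} enlarges the deterministic reachable set. If one enlarges a set of probability $1/2$ instead, the radius has no dimensional term.

\begin{theorem}\label{thm:prs}
Let Assumptions~\ref{as:lip} and~\ref{as:noise} hold. Let $\delta,\eps\in(0,1/2)$ and $\kappa_t\le c(\eps\delta)^C$, for suitable absolute constants $c,C$. If $\mathcal R$ is a closed $\frac12$-PRS at time $t$, then $\mathcal R\oplus\mathcal B(r_{\delta,t})$ is a $\delta$-PRS, where
\[
r_{\delta,t}=\sqrt{\Psi_t}\,\big(\Phi^{-1}(1-\delta)+\eps\big).
\]
\end{theorem}
\begin{proof}
Fix an initial state and inputs. Apply Theorem~\ref{thm:iso} to $A=\{x:x_t\in\mathcal R\}$, with error $\eps'=\eps\delta/4$ and $r=\Phi^{-1}(1-\delta+\eps')$. Since $\mathcal I(\delta/2)\ge\delta/3$, we have $r+\eps'\le\Phi^{-1}(1-\delta)+\eps$. Finally, $\dist_*(X,A)=\dist(X_t,\mathcal R)$.
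\end{proof}
The leading term cannot be reduced. It is the exact radius for the linear Gaussian system with gains $L_kI$ and a half-space through its mean.

\subsection{Lipschitz Bound Reachability with Simulation}
A set of probability $1/2$ can be found with a number of simulations that does not depend on $\delta$.
\begin{proposition}
Assume the conditions of Theorem~\ref{thm:prs} on the system, and let $f$ be $\varrho$-Lipschitz in $u$. Let $h$ be a scalar output map. Let $b$ be the largest value of $h$ among $N$ independent trajectories with initial state $x_0^*$ and inputs $u_k^*$. With probability at least $1-2^{-N}$ over these simulations,
\[
\Pb\Big(h(X)\le b+\gamma_0L_0r_1+\varrho r_2\sum_k\gamma_k+r_{\delta,t}\Big)\ge1-\delta
\]
for all initial states and inputs with $\|x_0-x_0^*\|\le r_1$ and $\|u_k-u_k^*\|\le r_2$.
\end{proposition}
\begin{proof}
Let $X^*$ be a fresh trajectory with data $x_0^*,u_k^*$. With the stated probability, $b$ is at least the smallest median of $h(X^*)$. The proof of Theorem~\ref{thm:prs}, with $A=\{h\le b\}$, then gives $\Pb(h(X^*)\le b+r_{\delta,t})\ge1-\delta$. Driving $X$ and $X^*$ by the same $\zeta_k$ gives $\|X-X^*\|_*\le\gamma_0L_0r_1+\varrho r_2\sum_k\gamma_k$.
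\end{proof}
For $L_k\equiv1$ and $h(X)=\max_kh_k(X_k)$, this certifies all constraints along the trajectory without a union bound over time.

\subsection{Reachability of Low-Dimensional Outputs}
Collision avoidance usually concerns two or three position coordinates. The vector form of Theorem~\ref{thm:clt} gives their optimal confidence radius.
\begin{proposition}
Let Assumptions~\ref{as:lip} and~\ref{as:noise} hold, with $\kappa_t\le\kappa_0(p,\eps)$. For each initial state, input sequence and $p$-dimensional output $Y$, there is $y\in\R^p$ such that
\[
\Pb\big(\|Y-y\|\le(r+\eps)\sqrt{\Psi_t}\big)\ge\Pb(\|G_p\|\le r)-\eps\qquad\text{for all }r>0 .
\]
\end{proposition}
\begin{proof}
Apply (K5) to the map $F$ of Theorem~\ref{thm:clt}, obtaining a point $y_0$. Since $F$ is nonexpansive, $\Pb(\|F(G_m)-y_0\|\le r)\ge\Pb(\|G_p\|\le r)$. Put $y=\sqrt{\Psi_t}\,y_0$ and use the coupling given by \eqref{eq:clt}.
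\end{proof}
The bound is exact, with $\eps=0$, for $p$ coordinates of the linear Gaussian system. The center cannot in general be the noise-free output. For the norm of a Gaussian random walk in high dimension, the two differ by about $\sqrt{n\Psi_t}$.

\section{Conclusions}\label{sec:conclusion}
For Euclidean Lipschitz systems with independent random inputs and vanishing Lyapunov ratio, the limit laws of fixed-dimensional outputs are the nonexpansive images of Gaussian measures and their weak limits. This extends the agreement between nonlinear and linear systems found in \cite{LJC} from a deviation bound to the output distribution. It yields asymptotically optimal radii for probabilistic reachability, and the horizon it requires has the optimal dependence on the dimension.

We have not given a rate in Theorem~\ref{thm:clt}, and the exponent in Theorem~\ref{thm:iso} is not optimized for numerical use. We also do not know whether $m=p$ suffices in Theorem~\ref{thm:clt} when the noise is additive and the output is the full state.

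\appendix
\section{Proof of Lemmas}
\subsection{Proof of Lemma \ref{lem:compare}}
Given the joint past, draw $(\zeta_k,\zeta_k')$ from a maximal coupling of $P_k$ and $q_kP_k$. Both sequences then have the required laws. On the event $\mathcal N=\{\zeta_k\ne\zeta_k'\}$, the two variables have the sub-probability laws $(1-q_k)_+P_k$ and $(q_k-1)_+P_k$.

Condition on the past and drop the index $k$. Let $x,x'$ be the current states, and $v=x'-x$. The next difference is $v^+=\beta+\omega$, where
\[
\beta=g(x',\zeta)-g(x,\zeta),\qquad\omega=w(x',\zeta')-w(x',\zeta).
\]
Here $\|\beta\|\le\|v\|$, and $\omega$ vanishes outside $\mathcal N$. Bars denote conditional means. Then $\beta-\bar\beta=w(x',\zeta)-w(x,\zeta)$ and $\bar\omega=\int w(x',\cdot)(q-1)\,dP$. Cauchy--Schwarz gives $\int\|w(y,\cdot)\|^2|q-1|\,dP\le b\chi$ for every $y$. Hence
\[
\|\bar\omega\|\le\sqrt{\min\{a,b\}}\,\chi,\quad\E\|\omega\|^2\le2b\chi,\quad
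\E\big[\mathbf 1_{\mathcal N}\|\beta-\bar\beta\|^2\big]\le4b\chi,\quad\E\|\beta-\bar\beta\|\le2\sqrt b .
\]
It follows that $\E[\|\beta-\bar\beta\|\,\|\omega-\bar\omega\|]\le(\sqrt8+2)b\chi\le5b\chi$.

The function $\Gamma_s(v)=(\|v\|-s)_+^2$ is the squared distance to a convex set, so its gradient is 2-Lipschitz. With $s^+=s+\sqrt a\,\chi$,
\begin{align*}
\E\Gamma_{s^+}(v^+)&\le\E\Gamma_s(\beta+\omega-\bar\omega)\\
&\le\Gamma_s(v)+\E\langle\nabla\Gamma_s(\beta)-\nabla\Gamma_s(\bar\beta),\omega-\bar\omega\rangle+\E\|\omega-\bar\omega\|^2
\le\Gamma_s(v)+12b\chi .
\end{align*}
Let $s_k=\sum_{j<k}\sqrt{a_j}\chi_j$ and $W=\max_k(\|X_k'-X_k\|-s_k)_+$. Stopping when this excess first reaches $y$ gives $y^2\Pb(W\ge y)\le12B$. Integrating $\min\{1,12B/y^2\}$ gives $\E W\le2\sqrt{12B}\le7\sqrt B$. \qed

\subsection{Proof of Lemma \ref{lem:first}}
(1) Put $s=\operatorname{sign}(Y-\E Y)$, and change the noise law by the density $D=1+(s-\E s)/4\in[\frac12,\frac32]$. This raises the mean of $Y$ by $\frac14\E|Y-\E Y|$. With $D_k=\E[D\mid\zeta_0,\dots,\zeta_{k-1}]$, the conditional densities are $q_k=D_{k+1}/D_k$. Under the new law,
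\[
\sum_k\E'\chi_k^2=\sum_k\E\frac{(D_{k+1}-D_k)^2}{D_k}\le2\operatorname{Var}D\le1 .
\]
Lemma~\ref{lem:compare} and Cauchy--Schwarz bound the change in the mean by $(\sum a_k)^{1/2}+7\sqrt\kappa$.

(2) Constants may depend on $R$. Put $e_k=(\|\phi_k\|_2-\sqrt{a_k})_+$ and $\lambda=\kappa^{1/3}$. Let $\theta_k=\lambda e_k\phi_k/\|\phi_k\|_2$, with $\theta_k=0$ when $e_k=0$. Use the product law with densities $q_k=q[\theta_k]$. By orthogonality, $\sum\|\phi_k\|_2^2\le R^2$. By \eqref{eq:four} and \eqref{eq:tilt},
\[
\|q_k-1-\theta_k\|_2\le4\lambda^2b_k,\qquad\chi_k\le\lambda e_k+4\lambda^2b_k,\qquad\sum_k\chi_k^2\le C\lambda^2 .
\]
The function $\prod q_k-1-\sum(q_k-1)$ has squared $L^2$ norm $\prod(1+\chi_k^2)-1-\sum\chi_k^2\le C\lambda^4$. Therefore
\[
\E'Y-\E Y\ge\sum_k\E[(q_k-1)\phi_k]-C\lambda^2\ge\lambda\sum_ke_k\|\phi_k\|_2-C\lambda^2 .
\]
On the other hand, Lemma~\ref{lem:compare} gives
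\[
\E'Y-\E Y\le\lambda\sum_ke_k\sqrt{a_k}+C\lambda^2+C\sqrt{\lambda\kappa}.
\]
Subtracting and dividing by $\lambda$ yields $\sum e_k^2\le C\lambda+C\sqrt{\kappa/\lambda}\le C\kappa^{1/3}$. \qed

\subsection{Proof of Lemma \ref{lem:lusin}}
Drop the index $i$, and let $C$ bound the moments in the hypothesis. Put $g=(\|DQ\|-1)_+$. It is bounded in $L^2$ and tends to zero in probability, so $\E g(G)^{3/2}\to0$.

Let $O_sV(x)=\E V(e^{-s}x+\sqrt{1-e^{-2s}}\,G)$ be the Ornstein--Uhlenbeck semigroup. The Hermite expansion gives $\E\|Q(G)-O_sQ(G)\|^2\le Cs$, and differentiation gives $\|DO_sQ\|\le1+O_sg$. Shifting the Gaussian density and applying H\"older's inequality with exponents $3/2$ and $3$ gives
\begin{equation}\label{eq:harnack}
O_sg(x')\le\big(O_s(g^{3/2})(x)\big)^{2/3}e^{\|x-x'\|^2/(2s)} .
\end{equation}
Fix $R,s,y>0$, and define
\[
\Omega=\Big\{x:\ \|O_sQ(x)\|\le R,\ \ \big(O_s(g^{3/2})(x)\big)^{2/3}\le ye^{-2R^2/s}\Big\}.
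\]
By Markov's inequality, $\Pb(G\notin\Omega)\le C/R^2+o(1)$.

We claim that $O_sQ$ is $(1+y)$-Lipschitz on $\Omega$. For two points at distance at least $2R$, this follows from $\|O_sQ\|\le R$. For closer points, \eqref{eq:harnack} gives $\|DO_sQ\|\le1+y$ on the segment between them.

Extend $O_sQ$ from $\Omega$ by (K1), and divide by $1+y$. The resulting map $F$ is nonexpansive and satisfies $\|F-O_sQ\|\le yR$ on $\Omega$. Choose $R$ large, and then $s$ and $y$ small. A diagonal choice of these parameters gives $Q(G)-F(G)\to0$ in probability. \qed

\end{document}
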